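\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kmap}{\mathcal K}
\newcommand{\Equi}{\mathcal{SE}}
\newcommand{\Feas}{\mathcal F}
\newcommand{\Mat}{\mathcal M}
\newcommand{\SAss}{\mathcal A}
\newcommand{\MPEC}{{\rm MPEC}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\Der}{{\rm D}}
\newcommand{\mf}{\varsigma}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
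\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\re}{Re}

\title[The order of generic error bounds for a class of MPECs]
{On the order of generic error bounds and exact penalties for
tame programs with strong vector equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This paper studies the penalization of mathematical programs in which the
follower must be a strong solution to a vector equilibrium problem, posed on a
set that moves with the leader's decision. The variables range over compact
sets, the ordering cone is pointed and solid, and the bifunction vanishes on
the diagonal. Let $k$ be the smaller of the numbers of variables and of
inequality constraints of the follower. For $C^3$ definable data (for instance,
semialgebraic data) it is shown that, after a generic quadratic perturbation,
every feasible instance has an error bound and an exact penalty with exponent
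$1/(8k+7)$. No constraint qualification or convexity is required. The exponent
does not depend on the degree of the data, on the number of criteria, or on the
number of leader variables. The order $1/k$ is optimal: with at least two
criteria, $k\ge20$ and sufficiently many leader variables, the error bound with
exponent $210/(k+380)$ fails on a nonempty $C^4$-open set of instances. All
these instances have strongly convex constraints with a Slater point.
\end{abstract}

\maketitle

\section{Introduction and problem statement}

In a mathematical program with equilibrium constraints (MPEC) a leader chooses
a variable $\xi$, and a follower's variable $x$ has to solve an equilibrium
problem depending on $\xi$. The resulting feasible region is known only
implicitly. A classical way to handle it is to add to the objective a function
that measures the violation of the equilibrium condition
(see \cite{LPRW96,YeZhZh97}). Such a penalty is exact when it bounds the
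distance from the feasible region. So the method depends on which error bounds
the lower-level problem satisfies.

The present paper is concerned with the class studied by Uderzo in
\cite{Uder23}, namely
$$
 \min\varphi(\xi,x)\quad\hbox{subject to}\quad x\in\Equi(\xi),\ \xi\in\Omega,
 \leqno(\MPEC)
$$
where $\Omega\subset\R^p$ is closed and $\Equi(\xi)\subset\R^n$ is the solution
set of the strong vector equilibrium problem
$$
 \hbox{find } x\in\Kmap(\xi)\hbox{ such that } f(\xi,x,z)\in C,\quad
 \forall z\in\Kmap(\xi).\leqno(\VEP(\xi))
$$
Here $C\subset\R^m$ is an ordering cone, and $m$ is called the number of
criteria. The moving set will be described by $l$ smooth inequalities within a
ball $Z$:
$$
 \Kmap(\xi)=\{z\in Z:\ g_j(\xi,z)\le0,\ j=1,\dots,l\}.
$$
As in \cite{BluOet94}, the bifunction vanishes for $z=x$. The basic example is
$f(\xi,x,z)=\psi(\xi,z)-\psi(\xi,x)$, where the follower looks for an ideal
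minimizer of $\psi(\xi,\cdot)$.

The analysis in \cite{Uder23} rests on a merit function $\mf$, recalled in
(\ref{eq:merit}) below. It requires a linear estimate of $\dist{x}{\Equi(\xi)}$
by $\mf(\xi,x)$, uniform in $\xi$, and a subtransversality condition on the
unknown set $\gph\Equi$. The first requirement is strong, since it makes
$(\VEP(\xi))$ solvable for all nearby $\xi$. If the follower has to minimize
both $\|z-a(\xi)\|^2$ and $\|z-b(\xi)\|^2$, with $a(\xi),b(\xi)\in\Kmap(\xi)$,
then a solution exists only when $a(\xi)=b(\xi)$, and $\mf$ is quadratic. One
is therefore led to estimate the distance jointly in $(\xi,x)$ by a power
$\mf^\theta$. No exponent serves all instances, as $f=z^{2d}-x^{2d}$ shows.
The question is which exponent serves the typical ones.

The goal of this paper is to answer this question up to an absolute constant
factor. Set
$$
 k=\min\{n,l\}.
$$
Under the standing assumptions $(\SAss)$ of Section \ref{Sect:2} (compactness,
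$C^3$ data, a pointed solid cone) the following results are obtained.
\begin{itemize}
\item For definable data, the exponent $\theta=1/(8k+7)$ is valid for every
feasible instance obtained by a generic quadratic perturbation
(Theorem \ref{thm:upper}). No qualification condition is imposed. In
particular, $\Kmap$ may be discontinuous and the feasible region need not be
closed.
\item If $m\ge2$ and $k\ge20$, then for a suitable $p$ every exponent
$\theta\ge210/(k+380)$ fails on a nonempty $C^4$-open set of instances
(Theorem \ref{thm:lower}). In these instances $\Kmap$ has convex values and
satisfies the Slater condition, but $f(\xi,x,\cdot)$ is nonconvex.
\end{itemize}
For $m=1$ a classical variational argument gives the generic exponent $1/3$
in all dimensions (Remark \ref{rem:scalar}). The dependence on $k$ is thus a
feature of strong vector solutions, and it appears as soon as there are two
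criteria.

Earlier results go in two directions. Exact penalties with an unspecified
exponent were derived for subanalytic MPECs in \cite{LPRW96}, and explicit
exponents for parametric polynomial systems are given in \cite{LMNP18}. The
latter depend on the degree and decay exponentially with the number of
variables. On the other hand, generic structure and generic partial calmness
were obtained in \cite{JonShi12} and \cite{KYYZ22} for scalar bilevel programs
with one leader variable, through a classification of lower-level
singularities. No classification is used here. The use of a tame Sard theorem
to obtain generic properties is well established
(see \cite{DanPan11,DrIoLe16,Ioff07}). The ingredients that appear to be new
are a perturbation principle for approximate strong solutions
(Lemma \ref{lem:principle}) and a rigidity property of certain pairs of
quadratic inequalities (Proposition \ref{pro:rigid}).

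Section \ref{Sect:2} fixes the setting and prepares the tools from tame
geometry and linear algebra. Section \ref{Sect:3} contains the perturbation
principle, the generic error bound with its consequences for penalization, and
the proof that its order is optimal.

\section{Notation and preliminaries}\label{Sect:2}

Norms are Euclidean norms or the associated operator norms. Inequalities
between vectors are componentwise, and $\one=(1,\dots,1)$. For a real-linear
map $T$, the symbol $\sur T$ denotes the radius of the largest ball about the
origin contained in the image of the unit ball. Thus $\sur T>0$ iff $T$ is
onto, and then $T$ has a linear right inverse of norm $1/\sur T$.

The following standing assumptions are referred to as $(\SAss)$.
\begin{itemize}
\item[(i)] $\Xi\subset\R^p$ and $Z\subset\R^n$ are closed balls, and
$\Omega\subset\inte\Xi$ is closed;
\item[(ii)] $C$ is a closed, convex and pointed cone, and $e\in\inte C$ is fixed;
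\item[(iii)] $f$ and $g=(g_1,\dots,g_l)$ are $C^3$ near $\Xi\times Z\times Z$ and
$\Xi\times Z$, respectively, and $f(\xi,x,x)=0$ for all $(\xi,x)$;
\item[(iv)] $\max_jg_j(\xi,z)>0$ for all $(\xi,z)\in\Xi\times\bd Z$.
\end{itemize}
Condition (iv) says that $Z$ only provides a bound and is never an active
constraint. By (ii), the set
$$
 C^\circ=\{c\in\R^m:\ \langle c,e\rangle=1,\ \langle c,v\rangle\ge0\ \ \forall v\in C\}
$$
is compact and spans $\R^m$. A vector $v$ lies in $C$ iff
$\langle c,v\rangle\ge0$ for all $c\in C^\circ$.

The merit function of \cite{Uder23} is
\begin{equation}\label{eq:merit}
 \mf(\xi,x)=\sup_{z\in\Kmap(\xi)}\dist{f(\xi,x,z)}{C}+\dist{x}{\Kmap(\xi)},
\end{equation}
with $\mf(\xi,x)=+\infty$ if $\Kmap(\xi)=\varnothing$. It vanishes exactly on
$\gph\Equi$.

Perturbations are indexed by $\omega=(t,U,b,V,\alpha)$, where $t\in\R^p$,
$U\in\R^{m\times n}$, $b\in\R^l$, $V\in\R^{l\times n}$ and $\alpha\in\R$:
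\begin{equation}\label{eq:family}
\begin{aligned}
 f_\omega(\xi,x,z)&=f(\xi,x,z)+U(z-x)+\alpha(\|z\|^2-\|x\|^2)e,\\
 g_\omega(\xi,z)&=g(\xi,z)+b+Vz+\alpha\|z\|^2\one,\qquad \Omega_\omega=\Omega+t.
\end{aligned}
\end{equation}
They preserve the form $\psi(\xi,z)-\psi(\xi,x)$ of the bifunction, when it is
present. The parameter $\omega$ ranges over an open ball $W$ about the origin,
so small that $(\SAss)$ holds for all $\omega\in\cl W$. The perturbed problem,
its merit function and its feasible region are denoted by $(\MPEC_\omega)$,
$\mf_\omega$ and $\Feas(\omega)\subset\Xi\times Z$.

\subsection{Elements of Tame Geometry}

``Definable'' refers to a fixed o-minimal expansion of the real field
(see \cite{Drie98}). This covers semialgebraic data. It also covers real
analytic $f$ and $g$, restricted to the above compact sets, together with
semialgebraic $C$ and $\Omega$. A property is called {\it generic} in $W$ if it
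holds outside a definable set of dimension less than $\dim W$. It then holds on
an open dense subset of full measure.

The following Sard theorem is due to Ioffe \cite{Ioff07}. Let
$\Gamma:\R^a\rightrightarrows\R^b$ have a closed definable graph. Then, for all
$\omega$ outside a definable set of dimension less than $b$, the mapping
$\Gamma$ is metrically regular at each point $(w_0,\omega)$ of its graph. In
particular, for some $M$ and all $w$ near $w_0$,
\begin{equation}\label{eq:subreg}
 \dist{w}{\Gamma^{-1}(\omega)}\le M\,\dist{\omega}{\Gamma(w)}.
\end{equation}
The next consequence is of a known type (compare \cite{DanPan11}).

\begin{lemma}[Generic calmness]\label{lem:calm}
Suppose that $(\SAss)$ holds and that $f,g,C,\Omega$ are definable. Then, for
generic $\omega\in W$ with $\Feas(\omega)\neq\varnothing$, there is $M>0$ such
that
$$
 \dist{w}{\Feas(\omega)}\le M\|\omega'-\omega\|,\qquad
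 \forall\omega'\in W,\ \forall w\in\Feas(\omega').
$$
\end{lemma}

\begin{proof}
The set $S=\gph\Feas$ is definable and bounded. Put
$\Gamma(w)=\{\omega:\ (\omega,w)\in\cl S\}$. By the trivialization theorem
\cite[Chapter 9]{Drie98}, $W$ splits into finitely many definable pieces, over
each of which the pair $(\cl S,S)$ is fibrewise homeomorphic to a product. Over
the interior of a piece, the density of $S$ in $\cl S$ passes to the fibres.
Hence $\Gamma^{-1}(\omega)=\cl\Feas(\omega)$ generically.

Take such an $\omega$ for which Ioffe's theorem also applies. If the assertion
failed, there would be $w_i\in\Feas(\omega_i)$ with
$\dist{w_i}{\Feas(\omega)}>i\|\omega_i-\omega\|$. The left side is bounded, so
$\omega_i\to\omega$. A subsequence of $(w_i)$ converges to some
$w_0\in\Gamma^{-1}(\omega)$, which contradicts (\ref{eq:subreg}).
\end{proof}

\subsection{Rigid Quadratic Inequalities}

This subsection is used only in Theorem \ref{thm:lower}. Complex spaces are
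regarded as real Euclidean spaces. For $y=(a_1,a_2)$ and $y'=(a_3,a_4)$ in
$\Cx^2$ put
\begin{align*}
 q(y)&=a_1a_2,\qquad \Phi_0(y)=\tfrac52\|y\|^2+6\re(a_1\bar a_2),\\
 \Phi(y,y')&=\|y\|^2+\|y'\|^2+6\re(a_1\bar a_2+a_3\bar a_4)
 -2\re[(a_1+a_2)\bar a_3+(a_1-a_2)\bar a_4].
\end{align*}
The form $\Phi$ is symmetric in $y$ and $y'$. The signs in the square bracket
are those of the Clauser--Horne--Shimony--Holt inequality \cite{CHSH69}; they
also give the standard obstruction to positive semidefinite completion on a
$4$-cycle (see \cite{GJSW84}). The modulus of the bracket is at most
$(|a_1|+|a_2|)(|a_3|+|a_4|)$, and also at most $\sqrt2\|y\|\|y'\|$. Therefore
\begin{equation}\label{eq:Phi}
 -8\big(|q(y)|+|q(y')|\big)\le\Phi(y,y')\le\Phi_0(y)+\Phi_0(y'),
 \qquad \Phi_0(a,-a)=-|a|^2.
\end{equation}
As a Hermitian form on $\Cx^4$, $\Phi$ has a real symmetric matrix $H$. The
following four vectors $d$ form a basis of $\Cx^4$:
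\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 d&(1,0,1,0)&(1,0,0,1)&(0,1,1,0)&(0,1,0,-1)\\ \hline
 Hd&(0,2,0,2)&(0,4,2,0)&(2,0,0,4)&(4,0,-4,0).
\end{array}
\end{equation}
On each line $\Cx d$ the functions $\Phi(y,y')$, $q(y)$ and $q(y')$ vanish.

Let $I$ be a finite set. A {\it weighted matching} $\Mat$ on $I$ is a family of
disjoint pairs in $I$, together with weights $\rho_j\in(0,1]$, $j\in I$. For
$y=(y_j)\in(\Cx^2)^I$ set
$$
 \Phi_\Mat(y)=\sum_{\{i,j\}\in\Mat}\Phi(\rho_iy_i,\rho_jy_j)
 +\sum_{j\ \rm unmatched}\Phi_0(\rho_jy_j).
$$
A real-linear map $A:(\Cx^2)^I\to\Cx^I$ has rows $A_i$ and blocks
$A_{ij}:\Cx^2\to\Cx$.

\begin{definition}[Admissible maps]
The map $A$ is {\it $\delta$-admissible} for $\Mat$ if there is a real linear
functional $\beta$ such that
\begin{equation}\label{eq:adm}
 17\sum_{j\in I}\rho_j^2\,|q(y_j)+A_jy|+\Phi_\Mat(y)+\beta(y)+\delta\|y\|^2\ge0,
 \qquad\forall y\in(\Cx^2)^I.
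\end{equation}
\end{definition}

Rescaling $y$ shows that positive multiples of a $\delta$-admissible map are
$\delta$-admissible.

\begin{lemma}[Effect of one pair]\label{lem:pair}
There are $\gamma,M>0$, depending only on $|I|$, with the following property.
Suppose that:
\begin{itemize}
\item[(i)] all weights of $\Mat$ equal $1$, and $\pi$ is a pair of $\Mat$;
\item[(ii)] $A$ is $\delta$-admissible for $\Mat$, with $0<\delta\le\gamma$.
\end{itemize}
Then, for each $j\in\pi$,
\begin{gather}
 \|A_{ij}\|\le M\sqrt\delta\,\|A\|,\qquad\forall i\notin\pi,\label{eq:cross}\\
 \sur A_{jj}\ge\gamma\max_{i\in\pi}\|A_{ii}\|
 -\max\{\|A_{i'i}\|:\ i\in\pi,\ i'\ne i\}.\label{eq:diag}
\end{gather}
\end{lemma}

\begin{proof}
Identify $(\Cx^2)^\pi$ with $\Cx^4$. Fix $d$ from (\ref{eq:table}) and
$w\in\Cx$ with $|w|=1$. For each $j\in\pi$ exactly one coordinate of
$d_j\in\Cx^2$ is nonzero; denote its value by $\epsilon_j$. Let $v=v(w)$ be the
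vector supported on $\pi$ such that $v_j$ has $0$ in that coordinate and
$-A_j(wd)/(\epsilon_jw)$ in the other one. Then $v(-w)=v(w)$, and for $R>0$
\begin{equation}\label{eq:ray}
\begin{gathered}
 q\big((Rwd+v)_j\big)=-RA_j(wd),\qquad j\in\pi,\\
 \Phi(Rwd+v)=2R\re\big(\bar w\,(Hd)^\top v\big)+\Phi(v).
\end{gathered}
\end{equation}

{\it Proof of} (\ref{eq:cross}). One may assume $\|A\|=1$. Then (\ref{eq:adm})
on the unit sphere gives $\|\beta\|=O(1)$. Let $y^*$ vanish on $\pi$, and for
$i\notin\pi$ let $y^*_i=(a,-a)$ with $a^2=RA_i(wd)$. Put
$$
 T=R\sum_{i\notin\pi}|A_i(wd)|=\tfrac12\|y^*\|^2,\qquad y=Rwd+v+y^*.
$$
For every $j\in I$ one has $q(y_j)+A_jy=A_j(v+y^*)=O(1+\sqrt T)$. By
(\ref{eq:Phi}), $\Phi_\Mat(y)\le\Phi(Rwd+v)-T$. Average the inequalities
(\ref{eq:adm}) obtained from $w$ and $-w$. The term $R\beta(wd)$ and the term
linear in $R$ in $\Phi(Rwd+v)$ are odd in $w$, so they drop out:
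$$
 0\le-T+O(1+\sqrt T)+O\big(\delta(R^2+1+T)\big).
$$
For small $\delta$ and $R=\delta^{-1/2}$ this gives $T=O(1)$. Thus
$|A_i(wd)|=O(\sqrt\delta)$ for $i\notin\pi$. Since the vectors $d$ form a
basis, (\ref{eq:cross}) follows.

{\it Proof of} (\ref{eq:diag}). Write $\pi=\{1,2\}$ and normalize
$\max_{i\in\pi}\|A_{ii}\|=1$. Suppose that (\ref{eq:diag}) fails for a sequence
of maps, with $\gamma\to0$. Along this sequence $\delta$ and the last maximum in
(\ref{eq:diag}) tend to $0$. Restrict (\ref{eq:adm}) to vectors supported on
$\pi$. The restrictions of $\beta$ are bounded, as above. A subsequence then
yields blocks $A_{11},A_{22}$, not both zero and not both onto, such that
\begin{equation}\label{eq:limit}
 17\sum_{j=1,2}|q(y_j)+A_{jj}y_j|+\Phi(y)+\beta(y)\ge0,\qquad\forall y\in\Cx^4.
\end{equation}
Write
$$
 A_{11}y_1=\sum_{i=1,2}(\ell_ia_i+\alpha_i\bar a_i),\qquad
 A_{22}y_2=\sum_{i=3,4}(\ell_ia_i+\alpha_i\bar a_i).
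$$
Insert $y=Rwd+v(w)$ in (\ref{eq:limit}), with $v$ built from these blocks, and
let $R\to\infty$. By (\ref{eq:ray}), the function
$2\re(\bar w(Hd)^\top v(w))+\beta(wd)$ is nonnegative on the unit circle. It is
odd, so it vanishes. If $a_i$ is a nonzero coordinate of $d$, the companion
coordinate of $v(w)$ equals $-\ell_i-\alpha_i\bar w^2$. The vanishing of the
third harmonic therefore gives, by (\ref{eq:table}),
$$
 2\alpha_1+2\alpha_3=4\alpha_1+2\alpha_4=2\alpha_2+4\alpha_3=4\alpha_2-4\alpha_4=0.
$$
Hence all $\alpha_i$ vanish and both blocks are complex-linear. One of them is
then zero, say $A_{22}=0$, while $A_{11}\ne0$.

Put $y^\circ=(\ell_2,\ell_1,0,0)$ and $Y=y+y^\circ$. For a suitable linear
$\beta'$, inequality (\ref{eq:limit}) becomes
$$
 17|q(Y_1)-q(y^\circ_1)|+17|q(Y_2)|+\Phi(Y)-\Phi(y^\circ)+\beta'(Y-y^\circ)\ge0.
$$
On each line $\Cx d$ every term except $\beta'(Y)$ is constant. Hence
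$\beta'=0$. At $Y=(\ell_2,\ell_1,\ell_2+\ell_1,0)$ and at
$Y=(\ell_2,\ell_1,0,\ell_2-\ell_1)$ the left side equals $-|\ell_2+\ell_1|^2$
and $-|\ell_2-\ell_1|^2$, respectively. So $A_{11}=0$, a contradiction.
\end{proof}

Roughly speaking, a pair forces two diagonal blocks to have comparable size,
and weights prescribe the ratio. Two matchings will now be arranged in a cycle
whose ratios are inconsistent, but only at a very small scale. Chains of
relations are a familiar source of small exponents in the worst case (see, e.g.,
\cite{Stur00}). What matters here is that the tolerance $\eta^{14}$ below has
an exponent independent of the length of the chain.

Fix an integer $r\ge0$ and $\eta\in(0,1)$. Let
$$
 I=\{0,\dots,r\}\times\{+,-\}\times\{1,2\}.
$$
The first component of an index is called its {\it depth}. Define two weighted
matchings, each covering $I$.
\begin{itemize}
\item $\Mat_1$ has the pairs $\{(h,\pm,1),(h,\pm,2)\}$. All its weights equal $1$.
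\item $\Mat_2$ has the top pair $\{(0,+,1),(0,-,1)\}$, the pairs
$\{(h,\pm,2),(h+1,\pm,1)\}$ for $h<r$, and the bottom pair
$\{(r,+,2),(r,-,2)\}$. The indices $(h,\pm,2)$ other than $(r,-,2)$ have weight
$\eta$. All other indices have weight $1$.
\end{itemize}
The two matchings have no pair in common.

\begin{proposition}[Rigidity]\label{pro:rigid}
Given $r$ and $M_0>0$, for all sufficiently small $\eta$ the only map that is
$M_0\eta^{14}$-admissible for both $\Mat_1$ and $\Mat_2$ is $A=0$.
\end{proposition}

\begin{proof}
The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $r$ and
$M_0$. Let $I_h$ be the set of indices of depth at least $h$. A matching is
restricted to $I_h$ by dropping the pairs not contained in $I_h$. Assuming that
a nonzero admissible map exists, the following statement will be proved for
$h=0,\dots,r$.

\smallskip\noindent
$(P_h)$ {\it There is a map $A$ on $I_h$, with $s=\|A\|>0$, which is
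$O(\eta^{14})$-admissible for both restricted matchings and satisfies
$\|A_{ij}\|=O(\eta^2s)$ for $i\neq j$, and $\|A_{jj}\|\gtrsim s$ for
$j=(h,\pm,1)$.}

\smallskip
{\it Step 1: consequences of admissibility.} Let $A$ be any map on $I_h$ which
is $O(\eta^{14})$-admissible for both matchings, and let $s=\|A\|$. By
(\ref{eq:cross}) for $\Mat_1$,
\begin{equation}\label{eq:c1}
 \|A_{ij}\|=O(\eta^7s)\qquad\hbox{if } i\ne j\hbox{ and }\{i,j\}\notin\Mat_1.
\end{equation}
For $\Mat_2$ use the variables $\rho_jy_j$. The map $\hat A$ with blocks
$\rho_i^2\rho_j^{-1}A_{ij}$ is $O(\eta^{12})$-admissible with unit weights, and
$\|\hat A\|=O(s/\eta)$. Thus (\ref{eq:cross}) bounds the relevant blocks of
$\hat A$ by $O(\eta^5s)$. Together with (\ref{eq:c1}), this gives
\begin{equation}\label{eq:c2}
 \|A_{ij}\|=O(\eta^3s)\qquad\hbox{if } i\neq j\hbox{ and $j$ lies in a pair of
 $\Mat_2$ contained in $I_h$}.
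\end{equation}
Suppose in addition that all off-diagonal blocks of $A$ are $O(\eta^2s)$. Apply
(\ref{eq:diag}) to $A$ and to $\hat A$, using (\ref{eq:c2}) in the second case.
For every pair $\pi\subset I_h$ of either matching, with the weights of that
matching, one obtains
\begin{equation}\label{eq:c3}
 \rho_j\sur A_{jj}\ge\gamma\max_{i\in\pi}\rho_i\|A_{ii}\|-O(\eta^2s),
 \qquad\forall j\in\pi.
\end{equation}
Use (\ref{eq:c3}) first for the pairs joining consecutive depths, and then for
the pairs of $\Mat_1$. This yields
\begin{equation}\label{eq:c4}
 \|A_{jj}\|=O(\eta s)\qquad\hbox{for all $j$ of depth greater than $h$}.
\end{equation}

{\it Step 2: proof of $(P_0)$.} For $h=0$, estimate (\ref{eq:c2}) covers all
off-diagonal blocks. So some diagonal block has norm $\gtrsim s$, and by
(\ref{eq:c4}) it has depth $0$. The four indices of depth $0$ are connected by
pairs with unit weights. Hence (\ref{eq:c3}) gives $(P_0)$.

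{\it Step 3: elimination.} Assume $(P_h)$. By (\ref{eq:c3}) for $\Mat_1$,
\begin{equation}\label{eq:c5}
 \sur A_{jj}\gtrsim s\qquad\hbox{for all $j$ of depth $h$}.
\end{equation}
Let $h<r$. By (\ref{eq:c3}) for $\Mat_2$, $\|A_{jj}\|\gtrsim\eta s$ for
$j=(h+1,\pm,1)$. Separate the indices of depth $h$ from the others and write
$$
 A=\begin{pmatrix}T&B\\ B'&A'\end{pmatrix}.
$$
By (\ref{eq:c5}) and $(P_h)$, $\sur T\gtrsim s$. By (\ref{eq:c1}), $B$ and $B'$
are $O(\eta^7s)$. So there is a linear map $E$ with $TE+B=0$ and
$\|E\|=O(\eta^7)$.

Substitute $y=(Ey',y')$ in both inequalities (\ref{eq:adm}). For $j$ of depth
$h$ one has $A_jy=0$ and $\|y_j\|^2=O(\eta^{14}\|y'\|^2)$. For each pair that
contains such an ind$\vphantom{x}$ex, use the upper estimate in (\ref{eq:Phi}).
It follows that $A''=A'+B'E$ is $O(\eta^{14})$-admissible on $I_{h+1}$ for both
matchings.

By (\ref{eq:c2}), the off-diagonal blocks of $A''$ are $O(\eta^3s)$. By
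(\ref{eq:c4}), its diagonal blocks are $O(\eta s)$, and those at $(h+1,\pm,1)$
have norm $\gtrsim\eta s$. Thus $\|A''\|\asymp\eta s$, and $A''$ satisfies
$(P_{h+1})$.

{\it Step 4: the bottom pair.} For $h=r$, apply (\ref{eq:c3}) to the bottom
pair, with $j=(r,+,2)$. The left side is at most $\eta s$, while the right side
is $\gtrsim s$ by (\ref{eq:c5}). This is impossible for small $\eta$.
\end{proof}

\section{Error bounds and exact penalties via a perturbation approach}\label{Sect:3}

The first step is to show that an approximate strong solution is an exact one
for nearby data. For a single criterion this can be done by moving to the
minimizer of a perturbed function. Different criteria would lead to different
minimizers, however. In the next lemma the point stays fixed, and the rank of
the constraint Jacobian is lowered instead.

\begin{lemma}[Perturbation principle for strong solutions]\label{lem:principle}
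Let $C$ and $e$ be as in $(\SAss)$, and let $L\ge1$. There are
$\epsilon_0,M>0$, depending only on $n,l,L,C,e$, with the following property.
Let $Z\subset\R^n$ be a closed ball of radius at most $L$, let $F:Z\to\R^m$ and
$G:Z\to\R^l$ be $C^3$, and put $K=\{z\in Z:\ G(z)\le0\}$. Suppose that:
\begin{itemize}
\item[(i)] the derivatives of $F$ and $G$ of orders $1,2,3$ have norm at most $L$;
\item[(ii)] $\max_jG_j(z)\ge1/L$ whenever $z\in Z$ and $\dist{z}{\bd Z}\le1/L$;
\item[(iii)] $x\in K$, $F(x)=0$ and $F(K)\subseteq C-\epsilon e$, where
$0<\epsilon\le\epsilon_0$.
\end{itemize}
Then there are $U,b,V,\alpha$, of norm at most $M\epsilon^{1/(8k+7)}$, such that
\begin{align*}
 \widetilde F(z)&=F(z)+U(z-x)+\alpha\|z-x\|^2e,\\
 \widetilde G(z)&=G(z)+b+V(z-x)+\alpha\|z-x\|^2\one
\end{align*}
satisfy $x\in\widetilde K$ and $\widetilde F(\widetilde K)\subseteq C$, where
$\widetilde K=\{z\in Z:\ \widetilde G(z)\le0\}$.
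\end{lemma}

\begin{proof}
Assume $x=0$. Put $\delta=\epsilon^{1/(8k+7)}$ and $\kappa=M_1\delta$. The
constants in $O(\cdot)$ below do not depend on $M_1$. First $M_1$ is chosen
larger than these constants, and then $\epsilon_0$ is chosen small.

{\it Step 1: a spectral gap and the new constraints.} Let
$J=\{j:\ G_j(0)>-\delta\}$, possibly empty, and $A=\Der G_J(0)$. The matrix $A$
has at most $k$ nonzero singular values. So there is
$s\in\{1,\delta^4,\dots,\delta^{4k}\}$ such that none of them lies in
$(\delta^4s,s]$. This gives an orthogonal splitting $\R^n=E_0\oplus E_1$ with
\begin{equation}\label{eq:gap}
 \|Av\|\le\delta^4s\|v\|\quad(v\in E_0),\qquad
 \|Aw\|\ge s\|w\|\quad(w\in E_1),\qquad \epsilon\le\delta^7s^2.
\end{equation}
Write $z=v+w$ accordingly, and set
\begin{gather*}
 \sigma(z)=(\|v\|^2+\|Aw\|)^{1/2},\qquad N(z)=\|z\|^2+\|Aw\|,\\
 \chi(z)=(4lL+1)\|z\|^2-2\sum_{j\in J}(Aw)_j.
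\end{gather*}
Let $\widehat G_j(z)=G_j(z)-G_j(0)-(Av)_j$ for $j\in J$, and $\widehat G_j=G_j$
otherwise. Define
$$
 \widetilde G=\widehat G+\kappa\chi\one.
$$
Then $0\in\widetilde K$. If $z\in\widetilde K$, Taylor's formula gives
$(Aw)_j\le L\|z\|^2+2\kappa\|Aw\|_1$ for $j\in J$, where $\|\cdot\|_1$ is the
$\ell^1$ norm. Hence
$$
 -2\sum_{j\in J}(Aw)_j=2\|Aw\|_1-4\sum_{j\in J}\max\{(Aw)_j,0\}
 \ge(2-8l\kappa)\|Aw\|_1-4lL\|z\|^2.
$$
For $8l\kappa\le1$ it follows that
\begin{equation}\label{eq:margin}
 \chi(z)\ge N(z)\ge\sigma(z)^2,\qquad \widehat G(z)\le-\kappa N(z)\one,
 \qquad\forall z\in\widetilde K.
\end{equation}
Call $z\in\widetilde K$ {\it small} if $0<\sigma(z)\le\delta s$, and
{\it large} if $\sigma(z)>\delta s$.

{\it Step 2: small points.} Let $D=\Der F(0)$. Let $P$ and $Q$ be the quadratic
terms in the Taylor expansions of $F$ and $G_J$ at $0$. Whenever
$\sigma=\sigma(z)\le\delta s$, one has $\|w\|\le\sigma^2/s\le\delta\sigma$, and so
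\begin{equation}\label{eq:taylor}
 \widehat G_J(z)=Aw+Q(v)+O(\delta\sigma^2),\qquad
 F(z)=Dv+Dw+P(v)+O(\delta\sigma^2).
\end{equation}
Let $z$ be small, and put $\hat v=v/\sigma$ and $\hat w=w/\sigma^2$. Then
$\|\hat v\|^2+\|A\hat w\|=1$, and (\ref{eq:margin}) gives
$A\hat w+Q(\hat v)\le(-\kappa+O(\delta))\one$.

The point is now transported to the scale $R=\delta^3s$, at which
$\epsilon\le\delta R^2$. For $u\in E_0$ with $\|u\|\le\delta$, consider
$$
 z_\pm=\pm R(\hat v+u)+R^2\hat w.
$$
These points have norm $O(R)$, and $\sigma(z_\pm)\le2R\le\delta s$. By
(\ref{eq:gap}), $\|RA(\hat v+u)\|\le2\delta R^2$. Since $G_J(0)\le0$, expansion
(\ref{eq:taylor}) yields
$$
 G_J(z_\pm)\le(-\kappa+O(\delta))R^2\one\le0.
$$
For $j\notin J$ one has $G_j(z_\pm)\le-\delta+O(R)\le0$, and $z_\pm\in Z$ by
(ii). So $z_\pm\in K$. Apply (iii) and (\ref{eq:taylor}) for both signs. For
every $c\in C^\circ$ this gives
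\begin{equation}\label{eq:key}
 R^{-1}|\langle c,D(\hat v+u)\rangle|
 \le\langle c,D\hat w+P(\hat v)\rangle+O(\delta).
\end{equation}
In particular, the right side is nonnegative. Multiplying it by $\sigma^2$ and
using (\ref{eq:taylor}) again, one finds
\begin{equation}\label{eq:small}
 \langle c,F(z)-Dv\rangle\ge-O(\delta)N(z)\qquad\hbox{for every small } z.
\end{equation}

{\it Step 3: the new criteria.} If there is no small point, put $B=0$ and
$w_0=0$. Otherwise put $Bz=Dv$, and let $w_0$ be the vector $\hat w$ of one
fixed small point. In both cases $\|Aw_0\|\le1$, $\|w_0\|\le1/s$, and
\begin{equation}\label{eq:B}
 |\langle c,Bz\rangle|\le\delta^2s\big(|\langle c,Dw_0\rangle|+O(1)\big)\|z\|,
 \qquad\forall z\in\R^n,\ \forall c\in C^\circ.
\end{equation}
Indeed, in the second case it suffices to apply (\ref{eq:key}) to $u$ and $-u$,
with $\|u\|=\delta$. Since $C^\circ$ spans $\R^m$, (\ref{eq:B}) implies
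$\|B\|=O(\delta^2)$. Define
$$
 \widetilde F(z)=F(z)-Bz+\kappa\chi(z)e.
$$
Both perturbations have the required form and size. Moreover
$\widetilde F(0)=0$, and $\widetilde F(z)\in C$ at all small points by
(\ref{eq:margin}) and (\ref{eq:small}).

{\it Step 4: large points.} Let $z$ be large, $N=N(z)$ and $c\in C^\circ$. From
$N\ge\delta^2s^2$ and $N\ge\|z\|^2$ one gets
$$
 \delta s\|z\|\le N,\qquad\epsilon\le\delta N.
$$
Put $z'=z\pm\delta^2s\|z\|w_0$, with the sign chosen so that
$\langle c,D(z'-z)\rangle\le0$. Then $\|z'-z\|\le\delta^2\|z\|$. As
$\widetilde G-G$ is uniformly small, (ii) shows that $\dist{z}{\bd Z}>1/L$.
Hence $z'\in Z$. For $j\in J$, by (\ref{eq:gap}) and (\ref{eq:margin}),
$$
 G_j(z')\le-\kappa N+\delta^4s\|z\|+\delta^2s\|z\|+O(\delta^2\|z\|^2)
 \le(-\kappa+O(\delta))N\le0.
$$
Let $j\notin J$. If $\|z\|\le\delta/(2L)$, then $G_j(z')\le-\delta+L\|z'\|\le0$.
Otherwise
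$$
 G_j(z')\le-\kappa N+L\delta^2\|z\|\le(-\kappa+2L^2\delta)N\le0.
$$
Thus $z'\in K$. By (iii), Taylor's formula and (\ref{eq:B}),
\begin{align*}
 -\delta N\le\langle c,F(z')\rangle
 &\le\langle c,F(z)\rangle-\delta^2s\|z\|\,|\langle c,Dw_0\rangle|
 +O(\delta^2\|z\|^2)\\
 &\le\langle c,F(z)-Bz\rangle+O(\delta)N.
\end{align*}
Therefore $\langle c,\widetilde F(z)\rangle\ge(\kappa-O(\delta))N\ge0$. Since
$c\in C^\circ$ is arbitrary, $\widetilde F(z)\in C$.
\end{proof}

Generic calmness converts this change of the data into a displacement of
$(\xi,x)$.

\begin{theorem}[Generic error bound]\label{thm:upper}
Let $\theta=1/(8k+7)$, where $k=\min\{n,l\}$. Suppose that:
\begin{itemize}
\item[(i)] the standing assumptions $(\SAss)$ hold;
\item[(ii)] $f$, $g$, $C$ and $\Omega$ are definable.
\end{itemize}
Then, for generic $\omega\in W$, either $\Feas(\omega)=\varnothing$ or there is
$\tau>0$ such that
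\begin{equation}\label{eq:EB}
 \dist{(\xi,x)}{\Feas(\omega)}\le
 \tau\left[\dist{\xi}{\Omega_\omega}+\mf_\omega(\xi,x)^\theta\right],
 \qquad\forall(\xi,x)\in\Xi\times Z.
\end{equation}
\end{theorem}

\begin{proof}
Take $\omega$ as in Lemma \ref{lem:calm}, and denote the square bracket by
$\Delta$. The left side of (\ref{eq:EB}) is bounded, so it suffices to consider
small $\Delta$. Write $\mf=\mf_\omega(\xi,x)$. Let $K$ be the follower's
feasible set for $g_\omega$ at $\xi$, and let $x'$ be a point of $K$ nearest to
$x$. Then $\|x'-x\|\le\mf$. Since $f_\omega$ is Lipschitz and $e\in\inte C$,
$$
 f_\omega(\xi,x',K)\subseteq C-\epsilon e,\qquad\epsilon=O(\mf).
$$
By compactness, $F=f_\omega(\xi,x',\cdot)$ and $G=g_\omega(\xi,\cdot)$ satisfy
hypotheses (i) and (ii) of Lemma \ref{lem:principle}, with $L$ independent of
$(\xi,x')$. Apply that lemma at $x'$; if $\mf=0$, no perturbation is needed. In
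view of
$$
 \|z-x'\|^2=\|z\|^2-\|x'\|^2-2\langle x',z-x'\rangle,
$$
the resulting functions are $f_{\omega'}(\xi,x',\cdot)$ and
$g_{\omega'}(\xi,\cdot)$ for some $\omega'=\omega+O(\mf^\theta)$. Change the
component $t$ of $\omega'$ by a vector of length $\dist{\xi}{\Omega_\omega}$, so
that $\xi\in\Omega_{\omega'}$. Then $(\xi,x')\in\Feas(\omega')$ and
$\|\omega'-\omega\|=O(\Delta)$. Lemma \ref{lem:calm} gives
$\dist{(\xi,x')}{\Feas(\omega)}=O(\Delta)$, and (\ref{eq:EB}) follows.
\end{proof}

The next statement is the counterpart of the reduction to an unconstrained
problem in \cite{Uder23}. For generic definable data, the power $\theta$
replaces all three hypotheses made there on the constraints: closedness,
subtransversality and the uniform error bound.

\begin{corollary}[Generic exact penalization]\label{cor:pen}
Suppose that:
\begin{itemize}
\item[(i)] the hypotheses of Theorem \ref{thm:upper} hold, and $\omega$ is
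generic as there, with $\Feas(\omega)\ne\varnothing$;
\item[(ii)] $\varphi$ is Lipschitz on $\Xi\times Z$ with constant $\ell_\varphi$.
\end{itemize}
Then, for every $\lambda>\ell_\varphi\tau$, the global solutions to
$(\MPEC_\omega)$ coincide with the global minimizers on $\Xi\times Z$ of
$$
 \varphi(\xi,x)+\lambda\left[\dist{\xi}{\Omega_\omega}
 +\mf_\omega(\xi,x)^{1/(8k+7)}\right].
$$
Moreover, every local solution is a local minimizer of this function.
\end{corollary}

\begin{proof}
Let $\Delta(w)$ denote the square bracket, which vanishes exactly on
$\Feas(\omega)$. Choose $\tau'>\tau$ with $\ell_\varphi\tau'<\lambda$. If
$0<\Delta(w)<+\infty$, there is a feasible $w'$ with
$$
 \|w'-w\|\le\tau'\Delta(w),\qquad\hbox{hence}\qquad
 \varphi(w')<\varphi(w)+\lambda\Delta(w).
$$
This proves the first assertion. The point $w'$ can be taken with $\|w'-w\|$
arbitrarily close to $\dist{w}{\Feas(\omega)}$. It is then near a given local
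solution whenever $w$ is, which proves the second assertion.
\end{proof}

\begin{remark}[A single criterion]\label{rem:scalar}
For $m=1$, Theorem \ref{thm:upper} holds with $\theta=1/3$, by the argument
behind the smooth variational principle of Borwein and Preiss \cite{BorPre87}.
Let $C=[0,+\infty)$ and $e=1$, and use the notation of the proof of the theorem.
Put $\delta=\epsilon^{1/3}$, and let $x''$ minimize
$F+\delta\|\cdot-x'\|^2$ on $K$. Then $\|x''-x'\|\le\delta$. The function
$f_\omega(\xi,x'',\cdot)-F+F(x'')$ vanishes at $x''$, and its first two
derivatives are $O(\delta)$. So $f_\omega(\xi,x'',\cdot)$ becomes nonnegative on
$K$ after adding $U(z-x'')+\alpha\|z-x''\|^2$, with $U,\alpha=O(\delta)$. One
concludes by Lemma \ref{lem:calm} as before.
\end{remark}

The last theorem shows that nothing of this kind survives for two criteria. The
obstruction persists under all small smooth perturbations, not only under those
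in (\ref{eq:family}).

\begin{theorem}[Optimality of the order $1/k$]\label{thm:lower}
Suppose that:
\begin{itemize}
\item[(i)] $m\ge2$, and $C\subset\R^m$ is any closed, convex and pointed cone
with nonempty interior;
\item[(ii)] $k=\min\{n,l\}\ge20$.
\end{itemize}
Then there exist $p$, balls $\Xi$ and $Z$ centred at the origin, polynomial
data $(f^0,g^0)$ of degree at most $4$, and $\epsilon_1>0$, with the following
property. Let $(f,g)$ be any $C^4$ pair with $f(\xi,x,x)\equiv0$, whose
$C^4$-distance from $(f^0,g^0)$ is less than $\epsilon_1$. Then:
\begin{itemize}
\item[(a)] $(\SAss)$ holds with $\Omega=\frac12\Xi$, and for every $\xi\in\Xi$ the
functions $g_j(\xi,\cdot)$ are strongly convex on $Z$ and have a common Slater
point;
\item[(b)] there are $(\xi_0,0)\in\gph\Equi$, with $\xi_0\in\frac14\Xi$, and
points $\xi_\eta\to\xi_0$ as $\eta\downarrow0$, such that
$$
 \lim_{\eta\downarrow0}\frac{\dist{(\xi_\eta,0)}{\gph\Equi}}{\mf(\xi_\eta,0)^\theta}
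 =+\infty,\qquad\forall\theta\ge\frac{210}{k+380}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1: the data.} Fix $e\in\inte C$. There are $v_1,v_2\in C$ and
$c_1,c_2\in\R^m$, both nonnegative on $C$, such that the matrix
$(\langle c_i,v_j\rangle)$ is the identity. To see this, take a compact base
$\{v\in C:\ \langle c_0,v\rangle=1\}$ of $C$. It has more than one point, so
some linear functional $c_1$ maps it onto $[0,1]$. Let $v_1$ and $v_2$ be
points of the base where $c_1$ equals $1$ and $0$, and let $c_2=c_0-c_1$.

Put $r=\lfloor k/20\rfloor-1$, and let $I,\Mat_1,\Mat_2$ be as in Proposition
\ref{pro:rigid}. Denote the weights of $\Mat_i$ by $\rho_{ij}$, $j\in I$. Since
$5|I|\le k$, one can write
$$
 z=(y,u,u')\in(\Cx^2)^I\times\R^I\times\R^{n-5|I|}=\R^n.
$$
Let $Z$ be the ball of radius $2$. For $j$ of depth $h$ put
$y^\eta_j=(\eta^{21+h},0)$. For each $j\in I$ and each cube root of unity
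$\zeta$ introduce the constraint function
$$
 G^\eta_{j\zeta}(z)=\re\big(\zeta\,q(y^\eta_j+y_j)\big)-u_j+\|z\|^2.
$$
Let the remaining $l-3|I|$ components of $G^\eta$ equal $\|z\|^2-2$. Define
$F^\eta=F^\eta_1v_1+F^\eta_2v_2$, where
$$
 F^\eta_i(z)=16\sum_{j\in I}\rho_{ij}^2(u_j-\|z\|^2)
 +\Phi_{\Mat_i}(y^\eta+y)-\Phi_{\Mat_i}(y^\eta).
$$
These are quadratic polynomials in $z$, whose coefficients are polynomials in
$\eta$. They are thus defined also for $\eta=0$. At $y^\eta$ every pair except
the bottom one lies on the line $\Cx(1,0,1,0)$, after weighting. Hence
\begin{equation}\label{eq:defect}
 \Phi_{\Mat_1}(y^\eta)=0,\qquad\Phi_{\Mat_2}(y^\eta)=(1-\eta)^2\eta^{42+2r}.
\end{equation}

Let $\R^p$ be the space of pairs $\xi=(\xi_F,\xi_G)$ of polynomial maps of
degree at most $3$, from $\R^n$ to $\R^m$ and $\R^l$, with $\xi_F(0)=0$. Set
\begin{gather*}
 \psi(\xi,z)=F^0(z)+\xi_F(z)+\|z\|^4e,\\
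 f^0(\xi,x,z)=\psi(\xi,z)-\psi(\xi,x),\qquad g^0(\xi,z)=G^0(z)+\xi_G(z).
\end{gather*}
The components of $G^0$ are strongly convex, because $|q(y_j)|\le\|y_j\|^2/2$.
They are all negative at $(0,t\one,0)$ for small $t>0$, and their maximum is
positive on $\bd Z$. So (a) holds when $\Xi$ and $\epsilon_1$ are small.

{\it Step 2: approximate solutions.} Fix $(f,g)$ as in the statement. Consider
the map sending $\xi$ to the third-order Taylor polynomial at $z=0$ of
$(f(\xi,0,\cdot)-F^0,\ g(\xi,\cdot)-G^0)$. It maps $\Xi$ into $\R^p$ and is
$O(\epsilon_1)$-close to the identity in $C^1$. By the inverse function theorem,
for small $\epsilon_1$ and small $\eta\ge0$ there is $\xi_\eta\in\frac14\Xi$,
continuous in $\eta$, such that on $Z$
\begin{equation}\label{eq:jet}
\begin{aligned}
 f(\xi_\eta,0,z)&=F^\eta(z)+\|z\|^4e+O(\epsilon_1\|z\|^4),\\
 g(\xi_\eta,z)&=G^\eta(z)+O(\epsilon_1\|z\|^4).
\end{aligned}
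\end{equation}
In particular, $0\in\Kmap(\xi_\eta)$. Since $\max_\zeta\re(\zeta a)\ge|a|/2$ for
$a\in\Cx$, every $z\in\Kmap(\xi_\eta)$ satisfies
$$
 u_j-\|z\|^2\ge\tfrac12|q(y^\eta_j+y_j)|-O(\epsilon_1\|z\|^4).
$$
The lower estimate in (\ref{eq:Phi}) then gives
$F_i^\eta(z)\ge-\Phi_{\Mat_i}(y^\eta)-O(\epsilon_1\|z\|^4)$. For small
$\epsilon_1$ the term $\|z\|^4e$ absorbs all the errors, so that
$f(\xi_\eta,0,z)+\Phi_{\Mat_2}(y^\eta)v_2\in C$. By (\ref{eq:defect}),
\begin{equation}\label{eq:residual}
 (\xi_0,0)\in\gph\Equi,\qquad\mf(\xi_\eta,0)=O(\eta^{42+2r}).
\end{equation}

{\it Step 3: exact solutions are far away.} Let $\eta>0$ be small. Suppose that
$(\xi,x)\in\gph\Equi$ lies at distance $\Delta\le\eta^{21}$ from $(\xi_\eta,0)$.
Put $\delta=\eta^{14}$ and
$$
 \widehat F(z)=f(\xi,x,x+z),\qquad
 \widehat G_{j\zeta}(z)=g_{j\zeta}(\xi,x+z)-g_{j\zeta}(\xi,x).
$$
Only points $z=(y,u,0)$ with $\|z\|\le2\sqrt\delta$ will be used. At such points
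the remaining constraints hold strictly. As $g(\xi,x)\le0$,
\begin{equation}\label{eq:implication}
 \widehat G_{j\zeta}(z)\le0\ \hbox{ for all } j,\zeta
 \quad\Longrightarrow\quad\langle c_i,\widehat F(z)\rangle\ge0,\quad i=1,2.
\end{equation}
By (\ref{eq:jet}), the Taylor coefficients at $0$ of $\widehat F$ and
$\widehat G_{j\zeta}$, up to order $3$, differ by $O(\Delta)$ from those of
$F^\eta$ and $G^\eta_{j\zeta}$. Any three real numbers, indexed by $\zeta$, can
be written uniquely as $\re(\zeta a)-t$ with $a\in\Cx$ and $t\in\R$. Applying
this to the linear terms, one obtains
$$
 \widehat G_{j\zeta}(z)=\re\big(\zeta\,[q(y_j)+a_j(z)]\big)-t_j(z)+\|z\|^2
 +O(\delta\|z\|^2).
$$
Here $a$ and $t$ are real-linear maps with
$$
 a(z)=A^\eta y+O(\Delta\|z\|),\qquad t(z)=u+O(\Delta\|z\|),
$$
and $A^\eta$ is the block-diagonal map with blocks $\Der q(y^\eta_j)$. Note that
$\|A^\eta\|=\eta^{21}$.

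Use $(y,t)$ as linear coordinates in place of $(y,u)$, and let $Ay$ be the value
of $a$ at $t=0$. Then
\begin{equation}\label{eq:Aclose}
 \|A-A^\eta\|=O(\Delta),
\end{equation}
and $a(z)=Ay+O(\Delta\|t\|)$. With $S_j=q(y_j)+A_jy$, one has
\begin{align*}
 \widehat G_{j\zeta}(z)&=\re(\zeta S_j)-t_j+\|z\|^2+O\big(\delta(\|t\|+\|z\|^2)\big),\\
 \langle c_i,\widehat F(z)\rangle&=16\sum_j\rho_{ij}^2(t_j-\|z\|^2)
 +\Phi_{\Mat_i}(y)+\beta_i(y)+O\big(\delta(\|t\|+\|z\|^2)\big),
\end{align*}
where $\beta_i$ is linear and $\|\beta_i\|=O(\eta^{21})$.

Given $y$ with $\|y\|\le\sqrt\delta$, choose
$$
 t_j=|S_j|+\|y\|^2+M_2\delta(\|S\|+\|y\|^2).
$$
As long as $M_2\delta\le1$, both $t$ and $u$ are $O(\sqrt\delta\|y\|)$. Hence
$\|z\|^2=\|y\|^2+O(\delta\|y\|^2)$. For a large fixed $M_2$ it follows that all
$\widehat G_{j\zeta}(z)\le0$. So (\ref{eq:implication}) yields
$$
 16\sum_j\rho_{ij}^2|S_j|+\Phi_{\Mat_i}(y)+\beta_i(y)
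 +O\big(\delta(\|S\|+\|y\|^2)\big)\ge0.
$$
Since $\rho_{ij}\ge\eta$ and $\delta=o(\eta^2)$, the term $O(\delta\|S\|)$ is
absorbed by replacing $16$ with $17$. This is (\ref{eq:adm}), with tolerance
$O(\delta)$, for $\|y\|\le\sqrt\delta$. For $\|y\|\ge\sqrt\delta=\eta^7$ the same
inequality holds automatically. Indeed, by (\ref{eq:Phi}),
$$
 17\sum_j\rho_{ij}^2|S_j|+\Phi_{\Mat_i}(y)+\beta_i(y)
 \ge-O(\eta^{21}\|y\|)\ge-O(\delta\|y\|^2).
$$
Thus $A$ is $O(\eta^{14})$-admissible for both matchings, and Proposition
\ref{pro:rigid} gives $A=0$. By (\ref{eq:Aclose}), $\eta^{21}=O(\Delta)$.
Consequently there is $\gamma_1>0$ such that
$$
 \dist{(\xi_\eta,0)}{\gph\Equi}\ge\gamma_1\eta^{21}
$$
for all small $\eta>0$. Together with (\ref{eq:residual}), this proves the limit
in (b) for every $\theta>21/(42+2r)$. Finally, $r>k/20-2$ gives
$21/(42+2r)<210/(k+380)$.
\end{proof}

\begin{remark}[Scope of the optimality statement]
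Let $C$ be definable, $m\ge2$ and $k\ge20$. Denote by $\theta^*$ the supremum of
the exponents for which Theorem \ref{thm:upper} holds, for all $p$ and all data
with the given $n$, $l$ and $C$. Theorem \ref{thm:lower} applies to
$(f^0_\omega,g^0_\omega)$ for every small $\omega$. Hence
$$
 \frac1{8k+7}\le\theta^*\le\frac{210}{k+380}.
$$
The same upper bound limits Corollary \ref{cor:pen}. For the Lipschitz objective
$\varphi=-\dist{\cdot}{\gph\Equi}$, the point $(\xi_0,0)$ solves the MPEC. By
(b), it is not a local minimizer of the penalized function, for any $\lambda$
and any $\theta\ge210/(k+380)$.

This objective depends on the instance. Whether a dimension-free exponent
suffices when the objective too is smooth and generic is not decided here, nor
is the exact value of $\theta^*$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BluOet94} E. Blum and W. Oettli, {\it From optimization and variational
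inequalities to equilibrium problems}, Math. Student {\bf 63} (1994), 123--145.

\bibitem{BorPre87} J.M. Borwein and D. Preiss, {\it A smooth variational
principle with applications to subdifferentiability and to differentiability of
convex functions}, Trans. Amer. Math. Soc. {\bf 303} (1987), 517--527.

\bibitem{CHSH69} J.F. Clauser, M.A. Horne, A. Shimony and R.A. Holt,
{\it Proposed experiment to test local hidden-variable theories}, Phys. Rev.
Lett. {\bf 23} (1969), 880--884.

\bibitem{DanPan11} A. Daniilidis and C.H.J. Pang, {\it Continuity and
differentiability of set-valued maps revisited in the light of tame geometry},
J. London Math. Soc. {\bf 83} (2011), 637--658.

\bibitem{Drie98} L. van den Dries, {\it Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{DrIoLe16} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, {\it Generic
minimizing behavior in semialgebraic optimization}, SIAM J. Optim. {\bf 26}
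(2016), 513--534.

\bibitem{GJSW84} R. Grone, C.R. Johnson, E.M. S\'a and H. Wolkowicz,
{\it Positive definite completions of partial Hermitian matrices}, Linear
Algebra Appl. {\bf 58} (1984), 109--124.

\bibitem{Ioff07} A.D. Ioffe, {\it A Sard theorem for tame set-valued mappings},
J. Math. Anal. Appl. {\bf 335} (2007), 882--901.

\bibitem{JonShi12} H.Th. Jongen and V. Shikhman, {\it Bilevel optimization: on
the structure of the feasible set}, Math. Program. {\bf 136} (2012), 65--89.

\bibitem{KYYZ22} R. Ke, W. Yao, J.J. Ye and J. Zhang, {\it Generic property of
the partial calmness condition for bilevel programming problems}, SIAM J. Optim.
{\bf 32} (2022), 604--634.

\bibitem{LMNP18} G. Li, B.S. Mordukhovich, T.T.A. Nghia and T.S. Pham,
{\it Error bounds for parametric polynomial systems with applications to
higher-order stability analysis and convergence rates}, Math. Program. {\bf 168}
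(2018), 313--346.

\bibitem{LPRW96} Z.-Q. Luo, J.-S. Pang, D. Ralph and S.-Q. Wu, {\it Exact
penalization and stationarity conditions of mathematical programs with
equilibrium constraints}, Math. Programming {\bf 75} (1996), 19--76.

\bibitem{Stur00} J.F. Sturm, {\it Error bounds for linear matrix inequalities},
SIAM J. Optim. {\bf 10} (2000), 1228--1248.

\bibitem{Uder23} A. Uderzo, {\it On some optimality conditions for a class of
problems in mathematical programming with equilibrium constraints}, Pure Appl.
Funct. Anal. {\bf 8} (2023); arXiv:2210.08606.

\bibitem{YeZhZh97} J.J. Ye, D.L. Zhu and Q.J. Zhu, {\it Exact penalization and
necessary optimality conditions for generalized bilevel programming problems},
SIAM J. Optim. {\bf 7} (1997), 481--507.

\end{thebibliography}

\end{document}
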